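\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\dv}{\operatorname{div}_*}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Input-to-State Stability of Interconnected Density Estimation and Control without a Gradient Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density feedback steers a robotic swarm using its density and the gradient of that density, both of which must be estimated.
Zheng, Han and Lin obtained input-to-state stability (ISS) of the resulting loop with two filters and two measurements, under assumed bounds on the solutions of operator Riccati equations.
We keep their control law and show that one modified filter and one density measurement suffice, with no such assumption.
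The domain is bounded and convex, the target is positive and $C^2$, the diffusion $\sigma$ is bounded and bounded away from zero, and the filter starts from a fixed Lipschitz density.
Along every solution, the tracking and estimation errors are exponentially ISS in $L^2$, at any prescribed rate and with constants independent of $\sigma$.
The gradient error obeys a time-averaged bound with gain of order $\sigma^{-1/2}$.
This order is optimal among schemes that stay idle when they observe the target.
For a normalized control gain, we also prove well-posedness for bounded initial densities, a bound on the velocity, and pointwise-in-time ISS of the gradient error for $H^1$ initial densities.
With that gain and delayed counts in sufficiently small cells, $N$ robots coupled only through the feedback attain the accuracy of independent sampling, up to a constant factor, from any initial positions and for all later times.
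\end{abstract}

\section{Introduction}
A large swarm can be controlled by broadcasting a single velocity field.
Its density then obeys a Fokker--Planck equation, and the field can be designed as a feedback function of the density \cite{eren,zhengT}.
Such laws use the gradient of the density.
There is a structural reason for this: without diffusion, no static feedback based only on point values of the density is exponentially stabilizing in $L^p$ \cite{emerick}.
Since differentiation amplifies noise, an estimator must be placed in the loop, and the stability of the whole loop has to be proved.

The closest work is that of Zheng, Han and Lin \cite{zheng}.
They use one Kalman filter for the density and another for its gradient.
Their main theorem states that the tracking error and both estimation errors are ISS with respect to the two measurement noises, provided that the noise covariances and the Riccati solutions are uniformly bounded above and below.
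They leave open when a density filter alone yields convergent gradients in closed loop.
For a prescribed regular velocity field this is treated in \cite{zhengD}, under similar Riccati bounds and with noise measured in $H^1$.

Later work addresses neighboring questions.
Pascual and Mart\'inez \cite{pascual} prove Wasserstein ISS for perturbed gradient flows, including static kernel approximations of the density.
Lei, Dai and Shi \cite{lei} obtain a robustness estimate in which the estimator data are prescribed.
Kalise, Moschen and Pavliotis \cite{kalise} stabilize $N$ agents on a torus at any prescribed rate using finitely many moments.
They allow interaction forces, which we do not, but their guarantee is local and holds for times up to $e^{cN}$.

This paper closes the loop of \cite{zheng} with a different filter, for a positive $C^2$ target on a bounded convex domain.
There are three results.
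First, Theorem \ref{thm:main} removes the gradient filter, the gradient measurement and the Riccati assumptions.
The decay rate can be assigned freely, and the constants for the two density errors do not deteriorate as $\sigma\to0$.
This part holds for every solution and for a class of control gains that includes all positive constants.
Existence and the pointwise gradient bound are proved for one normalized gain.
Second, for that gain, Theorem \ref{thm:finite} gives a global, all-time bound for $N$ robots observed through delayed counts in small cells.
Third, Theorem \ref{thm:lower} shows that the averaged gradient gain and the number of cells have the best possible order among schemes that stay idle at the target.

Several ingredients are borrowed.
Constant-gain injection of coarse measurements, with the interpolation error absorbed by diffusion, is the nudging method of \cite{aot}.
Saturated innovations appear in \cite{stubborn}, and prediction over a delay is classical \cite{krstic}.
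The normalized gain is a shifted form of the weight in \cite{eren}.
The functional $\int u^2/z$ used below is a general relative entropy \cite{mmp} of a type familiar in chemotaxis \cite{winkler}, and the normalized loop resembles the chemorepulsion model in \cite{jiang}.
What we add is a shift of the estimate by a multiple of the target, and a Lyapunov function for plant and filter together in which the transport terms cancel.

Section \ref{sec:pre} collects standard tools, and Section \ref{sec:problem} states the problems.
Section \ref{sec:main} contains the design and all proofs.
Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Let $\Omega\subset\mathbb{R}^n$, $n\ge1$, be bounded, open and convex, and let $p_*\in C^2(\bar\Omega)$ be a strictly positive probability density.
Put $d\pi=p_*dx$.
Spatial integrals with no measure shown are taken against $\pi$, and $\|\cdot\|$, $\|\cdot\|_1$ are the norms of $L^2(\pi)$, $L^1(\pi)$.
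The equivalent unweighted norm is written $\|\cdot\|_{L^2}$.
Define
\[
\dv F=p_*^{-1}\nabla\cdot(p_*F),\qquad L=\dv\nabla,\qquad
\mathcal D=\Big\{f\in L^2(\pi):f\ge0,\ \int f=1\Big\}.
\]
An equation $\partial_tf=\dv F+g$ means that $f\in L^2_{\rm loc}(H^1)\cap H^1_{\rm loc}((H^1)')$ and
$\langle\partial_tf,\varphi\rangle=-\int F\cdot\nabla\varphi+\int g\varphi$ for all $\varphi\in H^1(\Omega)$.
This includes the no-flux boundary condition.

\begin{lemma}[Standard estimates]\label{lem:std}
With positive constants depending only on $\Omega$ and $p_*$, the following hold.
\begin{itemize}
\item[(a)] (Poincar\'e \cite{beb}) $\lambda\|f-\int f\|^2\le\|\nabla f\|^2$. If $Q\subset\Omega$ is convex and $f_Q$ is the $\pi$-average of $f$ on $Q$, then $\int_Q|f-f_Q|^2\le C(\operatorname{diam}Q)^2\int_Q|\nabla f|^2$.
\item[(b)] (Nash \cite{davies}) $\|f\|^2\le r\|\nabla f\|^2+C(1+r^{-n/2})\|f\|_1^2$ for all $r>0$.
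\item[(c)] (Bakry--\'Emery \cite[Sec.~6]{ags}) $\|\nabla e^{tL}f\|_\infty\le C\min\{\|\nabla f\|_\infty,(1+t^{-1/2})\|f\|_\infty\}$ for all $t>0$.
\item[(d)] (Weyl \cite{weyl}, with the min--max principle) The nonzero eigenvalues of $-L$ satisfy $ck^{2/n}\le\lambda_k\le Ck^{2/n}$. The eigenfunctions $\varphi_k$ are bounded \cite{davies}.
\end{itemize}
\end{lemma}

Part (c) applies because $\Omega$ is convex and the Hessian of $\log p_*$ is bounded.
Its case $t>1$ follows from the case $t=1$, since $e^{tL}$ contracts $L^\infty$ and preserves constants.
We use Nash's smoothing argument in the following form.

\begin{lemma}\label{lem:nash}
Let $\kappa\in(0,1]$, and let $Y\ge0$ be absolutely continuous on $[0,1]$.
If $\dot Y\le Y-\kappa\|\nabla f\|^2$, $Y\le A\|f\|^2$ and $\|f\|_1\le A$ for a.e.\ $t$, then $Y(t)\le C_A(\kappa t)^{-n/2}$.
\end{lemma}

\begin{proof}
Put $q=n/2+1$.
Lemma \ref{lem:std}(b) with $r=\kappa t/(A(q+1))$ gives
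$\kappa\|\nabla f\|^2\ge(q+1)Y/t-C_At^{-1}(\kappa t)^{-n/2}$.
Hence $\frac{d}{dt}(t^qY)\le C_A\kappa^{-n/2}$, and we integrate from $0$.
\end{proof}

For $0<h\le\operatorname{diam}\Omega$, partition $\bar\Omega$ into the Voronoi cells of a maximal $h$-separated set.
Each cell $Q$ is convex, has diameter at most $2h$, and satisfies $\pi(Q)\ge ch^n$ by convexity of $\Omega$.
The number $m$ of cells is therefore comparable to $h^{-n}$.
For a measure $\mu$ put $\Pi\mu=\sum_Q\frac{\mu(Q)}{\pi(Q)}\mathbf 1_Q$, and for a function put $\Pi f=\Pi(f\pi)$.
Then $\Pi$ is an orthogonal projection in $L^2(\pi)$, and
\begin{equation}\label{eq:cells}
\|f-\Pi f\|\le Ch\|\nabla f\|.
\end{equation}
For $h=0$ we let $\Pi$ be the identity.

\subsection{Input-to-state stability}
Given a rate $\rho\ell>0$, define the fading average
\[
[f]_t^2=\ell\int_0^te^{-\rho\ell(t-r)}\|f(r)\|_{L^2}^2\,dr.
\]
It is at most $\rho^{-1}\operatorname{ess\,sup}_{r\le t}\|f(r)\|_{L^2}^2$.
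A bound $\|x(t)\|^2\le C(e^{-\rho\ell t}\|x(0)\|^2+[w]_t^2)$ therefore implies ISS in the sense of \cite{dm}, with exponential decay and a linear gain.

\section{Problem formulation}\label{sec:problem}
The robots move according to
\begin{equation}\label{eq:sde}
dX_t^i=v(X_t^i,t)dt+\sqrt{2\sigma(t)}\,dB_t^i,\qquad i=1,\dots,N,
\end{equation}
with independent Wiener processes and normal reflection at $\partial\Omega$ \cite{tanaka}.
The known coefficient $\sigma$ is measurable, with $0<\inf\sigma\le\sup\sigma<\infty$.
The mean-field model is
\begin{equation}\label{eq:fp}
\partial_tp=\mathcal A(t)p:=-\nabla\cdot(vp)+\sigma\Delta p,
\end{equation}
with no flux through $\partial\Omega$ and an initial probability density $p_0\in L^2$.
We measure
\begin{equation}\label{eq:y}
y=p_*\Pi(p/p_*)+w,\qquad w\in L^2_{\rm loc}([0,\infty);L^2(\Omega)).
\end{equation}
For $h=0$ this is the density measurement $y=p+w$ of \cite{zheng}.
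For $h>0$ it depends on $p$ only through $m$ cell masses.
Given an estimate $\hat p$, the errors are
\[
\Phi=p-p_*,\qquad \epsilon=\hat p-p,\qquad \epsilon_g=\nabla\hat p-\nabla p.
\]
The open-loop field $v_*=\sigma\nabla p_*/p_*$ already drives $\Phi$ to zero, at a rate proportional to $\sigma$.
Since $\sigma$ is typically small, the purpose of feedback is to obtain a rate that does not depend on it.

\begin{problem}[Feedback interconnection]
Using only $y$, design $\hat p$ and $v$ so that $\Phi$, $\epsilon$ and $\epsilon_g$ are ISS with respect to $w$, at a prescribed rate.
\end{problem}

\begin{problem}[Finite swarms]
Obtain the same rate for \eqref{eq:sde}, for all initial positions and all times, using only the number of robots in each cell.
\end{problem}

\section{Main results}\label{sec:main}
\subsection{Modified density filter}
We use the control law of \cite{zheng}, with $\nabla\hat p$ as the gradient estimate:
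\begin{equation}\label{eq:v}
v=-\alpha\nabla\frac{\hat p}{p_*}+\frac{\sigma\nabla p_*}{p_*}.
\end{equation}
Let $\eta$ be the nearest point to $y/p_*$ in the closed convex set $\mathcal D\subset L^2(\pi)$.
If $y$ is already a probability density, then $p_*\eta=y$.
For parameters $\ell,\beta>0$, the filter is
\begin{equation}\label{eq:filter}
\partial_t\hat p=\mathcal A(t)(\hat p+\beta p_*)+\ell\min\{p_*\eta-\hat p,\;p_*\},
\end{equation}
where the no-flux condition applies to $\hat p+\beta p_*$.
It starts from a probability density $\hat p_0$ with $\|\hat p_0/p_*\|_{W^{1,\infty}}\le K$, for instance $\hat p_0=p_*$.

The control gain $\alpha(x,t)$ is measurable, may depend on the state, and satisfies
\begin{equation}\label{eq:gain}
\frac{a_0\ell}{\beta+\hat p/p_*}\le\alpha\le a_1\ell
\end{equation}
for some $a_0,a_1>0$.
Every constant $\alpha>0$ qualifies, with $a_0=\beta\alpha/\ell$ and $a_1=\alpha/\ell$.
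We call the gain \emph{normalized} if it equals the left side of \eqref{eq:gain}, and then take $a_1=a_0/\beta$.

\begin{definition}
A \emph{solution} of the interconnection is a nonnegative pair $(p,\hat p)$ satisfying \eqref{eq:fp}--\eqref{eq:filter} in the weak sense above, with $\nabla\hat p$ bounded on bounded time intervals.
\end{definition}

From now on $C,c,\rho,h_0$ denote positive constants that depend only on $\Omega,p_*,\beta,a_0,a_1,K$.
In particular, they do not depend on $\sigma,\ell,h,N,p_0$ or $w$.
The constants $\rho\le1$ and $h_0\le\operatorname{diam}\Omega$ are chosen small enough in the proofs.
Put
\[
\nu=\min\{1,\inf\sigma/\ell\}.
\]
Replacing $(t,\alpha,\sigma)$ by $(\ell t,\alpha/\ell,\sigma/\ell)$ reduces to $\ell=1$ and $\sigma\ge\nu$.
We use this scaling in all lemmas below and in the proofs of Theorems \ref{thm:main} and \ref{thm:finite}.
With $u=p/p_*$, $\hat u=\hat p/p_*$ and $z=\hat u+\beta$, the loop becomes
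\begin{align}
\partial_tu&=\dv(\sigma\nabla u+\alpha u\nabla z),\label{eq:u}\\
\partial_tz&=\dv(\sigma\nabla z+\alpha z\nabla z)+j,\qquad j=\min\{\eta-\hat u,1\},\label{eq:z}
\end{align}
where $\alpha z\ge a_0$ and $\alpha\le a_1$.
Thus the same operator moves $u$ and $z$.
The shift keeps $z$ away from zero, and the saturation will keep it bounded.

\subsection{Estimates for the filter and the plant}
In this subsection $\eta\in L^2_{\rm loc}(L^2)$ is an arbitrary $\mathcal D$-valued input.

\begin{lemma}\label{lem:bound}
Let $z\ge\beta$ solve \eqref{eq:z}, with $\alpha z$ bounded on bounded time intervals.
Then $z\le Z$ and $|j|\le Z$ for a constant $1\le Z\le C$.
For the normalized gain, also $|\nabla z|\le C$.
\end{lemma}

\begin{proof}
Since $\frac d{dt}\int\hat u\le1-\int\hat u$, we have $\int\hat u\le1$.
Let $S(t,r)$ be the evolution operator of $\partial_tf=\dv((\sigma+\alpha z)\nabla f)$.
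It preserves positivity, constants and mass, and $\frac d{dt}\|f\|^2\le-2a_0\|\nabla f\|^2$.
By Lemma \ref{lem:nash}, $S(t+\frac12,t)$ maps $L^1$ to $L^2$ with norm at most $C$.
So does its adjoint, which is of the same form with time reversed.
Hence $\|S(t+1,t)\|_{L^1\to L^\infty}\le C$.
With $r=\max\{0,t-1\}$, Duhamel's formula and $j\le1$ give
\[
\hat u(t)\le S(t,r)\hat u(r)+1\le\max\{K,C\}+1.
\]
The bound on $j$ follows from $-\hat u\le j\le1$.

For the normalized gain, $S(t,r)=e^{\tau L}$ with $\tau=\int_r^t(a_0+\sigma)\,dt'\ge a_0(t-r)$.
Apply Lemma \ref{lem:std}(c) in the same Duhamel formula.
For the first term, use the Lipschitz bound on $\hat u(0)$ if $t\le1$, and the bound on $\hat u(t-1)$ otherwise.
The source contributes at most $CZ\int_0^1(1+(a_0t')^{-1/2})\,dt'$.
\end{proof}

The next identity contains no transport term, however large the velocity is compared with $\sigma$.

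\begin{lemma}\label{lem:ratio}
Let $z$ be as in Lemma \ref{lem:bound}, with $\nabla z$ bounded on bounded time intervals.
Let $u$ be any solution of \eqref{eq:u}, and put $s=u/z$. Then
\begin{gather}
\frac d{dt}\int\frac{u^2}z=-2\sigma\int z|\nabla s|^2-\int s^2j,\label{eq:ratio}\\
\partial_ts=\sigma Ls+g,\qquad g=\Big(\alpha+\frac{2\sigma}z\Big)\nabla z\cdot\nabla s-\frac{sj}z.\label{eq:s}
\end{gather}
\end{lemma}

\begin{proof}
The flux in \eqref{eq:z} is $F=(\sigma+\alpha z)\nabla z$, and the flux in \eqref{eq:u} equals $\sigma z\nabla s+sF$.
Therefore
\[
\frac d{dt}\int\frac{u^2}z=\langle\partial_tu,2s\rangle-\langle\partial_tz,s^2\rangle
=-2\int(\sigma z\nabla s+sF)\cdot\nabla s+2\int sF\cdot\nabla s-\int s^2j,
\]
which is \eqref{eq:ratio}.
For $\varphi\in C^1(\bar\Omega)$,
\[
\frac d{dt}\int s\varphi=\Big\langle\partial_tu,\frac\varphi z\Big\rangle-\Big\langle\partial_tz,\frac{s\varphi}z\Big\rangle
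=-\sigma\int z\nabla s\cdot\nabla\frac\varphi z+\int\frac\varphi z(F\cdot\nabla s-sj),
\]
which is \eqref{eq:s}.
Both chain rules are justified by mollifying $u$ and $z$ in time.
Indeed, $F$ and $j$ are bounded, so \eqref{eq:z} accepts test functions in $W^{1,1}$.
The ratios of the mollified functions converge to $s$ in $L^2_{\rm loc}(H^1)$, so their squares converge in $L^1_{\rm loc}(W^{1,1})$.
\end{proof}

\begin{lemma}\label{lem:U}
For the normalized gain, each input $\eta$ determines a unique solution $z$ of \eqref{eq:z}, and $z\ge\beta$.
Let $U=U_\eta$ be the corresponding evolution operator of \eqref{eq:u}.
For $0<t-r\le1$,
\begin{equation}\label{eq:U}
\|U(t,r)f\|\le C\|f\|,\qquad \|U(t,r)f\|^2\le C(\nu(t-r))^{-n/2}\|f\|_1^2.
\end{equation}
For $0\le r\le t\le T$, with a constant $C_T$ that may also depend on $T$ and $\sigma$,
\begin{equation}\label{eq:lip}
\|U_{\eta_1}(t,r)f-U_{\eta_2}(t,r)f\|^2\le C_T\|f\|_\infty^2\int_0^t\|\eta_1-\eta_2\|^2dt'.
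\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:z} reads $\partial_t\hat u=(a_0+\sigma)L\hat u+\min\{\eta-\hat u,1\}$.
The nonlinearity is $1$-Lipschitz, so there is a unique global solution.
Since $j\ge0$ where $\hat u<0$, testing with the negative part gives $\hat u\ge0$.
By Lemma \ref{lem:bound}, \eqref{eq:u} is then a linear parabolic equation with bounded drift.
So $U$ is well defined and preserves positivity and mass.

Let $u=U(\cdot,r)f$ and $Y=\int u^2/z$.
From \eqref{eq:ratio} and $j\ge-z$ we get $\dot Y\le Y-2\beta\nu\|\nabla s\|^2$.
Also $Y\le Z\|s\|^2$ and $\|s\|_1\le\|f\|_1/\beta$.
Gronwall's inequality and Lemma \ref{lem:nash} give \eqref{eq:U}.

Since $j\ge-z$, the function $e^tz$ is a supersolution of \eqref{eq:u}.
Hence $|U(t,r)f|\le e^TZ\|f\|_\infty/\beta$.
For two inputs, the energy estimate for $z_1-z_2$ gives
\[
\int_0^t\|z_1-z_2\|_{H^1}^2dt'\le C_T\int_0^t\|\eta_1-\eta_2\|^2dt'.
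\]
The difference $u_1-u_2$ vanishes at time $r$ and solves \eqref{eq:u} for $z_1$ with the extra flux $a_0u_2\nabla\log(z_1/z_2)$.
By Lemma \ref{lem:bound}, this flux has norm at most $C_T\|f\|_\infty\|z_1-z_2\|_{H^1}$.
The energy estimate for $u_1-u_2$ yields \eqref{eq:lip}.
\end{proof}

\subsection{Stability of feedback interconnection}
Put $s_*=1/(1+\beta)$ and
\[
\Psi(z)=\int_{1+\beta}^z\big[(1-\beta/r)^2-s_*^2\big]dr.
\]
We have $\Psi'(1+\beta)=0$ and $0\le\Psi''\le2/\beta$ on $[\beta,\infty)$.
Hence $0\le\Psi(z)\le(\hat u-1)^2/\beta$.
For constants $\theta_1,\theta_2>0$, define
\begin{equation}\label{eq:V}
G=\int\big[z(s-s_*)^2+\Psi(z)\big],\qquad V=G+\theta_1\|\hat u-1\|^2+\theta_2\nu\|u-1\|^2.
\end{equation}
Since $z(s-s_*)=(u-1)-s_*(\hat u-1)$ and $\beta\le z\le Z$, the function $V$ is comparable to $\|u-1\|^2+\|\hat u-1\|^2$, uniformly in $\nu$.

\begin{lemma}\label{lem:V}
There are $\theta_1,\theta_2>0$, with the same dependence as $C$, such that the following holds.
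Let $\eta$ be any $\mathcal D$-valued input, let $z$ be as in Lemma \ref{lem:ratio}, and let $u$ be a $\mathcal D$-valued solution of \eqref{eq:u} on a time interval.
Then, on that interval and with $\omega=\eta-u$,
\begin{equation}\label{eq:diss}
\dot V\le-cH+C\|\omega\|^2,\qquad H:=V+\sigma\|\nabla s\|^2+\nu\|\nabla u\|^2+\|\nabla z\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Put $\zeta=u-\hat u$.
Then $j=\min\{\zeta+\omega,1\}$, so $|j|\le|\zeta|+|\omega|$.

\emph{Step 1: the function $G$.}
We have $G=\int u^2/z-2s_*+\int(s_*^2z+\Psi(z))$ and $s_*^2+\Psi'(z)=\hat u^2/z^2$.
By \eqref{eq:ratio}, \eqref{eq:z} and $\Psi''\ge0$,
\begin{equation}\label{eq:G}
\dot G\le-2\beta\sigma\|\nabla s\|^2-\int\frac{(u+\hat u)\zeta j}{z^2}.
\end{equation}
We claim that, pointwise and for every $\gamma\in(0,\frac12]$,
\begin{equation}\label{eq:point}
\frac{(u+\hat u)\zeta j}{z^2}\ge\frac\gamma{2Z^2}\big(\zeta^2-4\gamma^2(\hat u-1)^2\big)-\Big(\frac{16Z}{\beta^2}+1\Big)\omega^2.
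\end{equation}
Suppose first that $|\zeta|\le2|\omega|$.
Since $u+\hat u\le|\zeta|+2Z$ and $|j|\le Z$,
\[
|(u+\hat u)\zeta j|\le Z\zeta^2+2Z|\zeta|(|\zeta|+|\omega|)\le16Z\omega^2.
\]
Also $\gamma\zeta^2/(2Z^2)\le\omega^2$, so \eqref{eq:point} holds.

Suppose next that $|\zeta|>2|\omega|$.
Then $\zeta j\ge|\zeta|\min\{|\zeta|/2,1\}\ge0$.
If $u+\hat u\ge\gamma$, then $u+\hat u\ge\max\{\gamma,|\zeta|\}$, and so $(u+\hat u)\zeta j\ge\gamma\zeta^2/2$.
If $u+\hat u<\gamma$, then $\zeta^2\le\gamma^2\le4\gamma^2(\hat u-1)^2$, and the right side of \eqref{eq:point} is nonpositive.
This proves the claim.

\emph{Step 2: the filter.}
Let $b=a_0\lambda/2$ and $B=2b+2/b$.
Since $\int(\hat u-1)=-\int\zeta$, Lemma \ref{lem:std}(a) gives
$a_0\|\nabla z\|^2\ge2b(\|\hat u-1\|^2-\|\zeta\|^2)$.
By Young's inequality,
\begin{align}
\frac d{dt}\|\hat u-1\|^2&\le-2a_0\|\nabla z\|^2+2\|\hat u-1\|(\|\zeta\|+\|\omega\|)\notag\\
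&\le-a_0\|\nabla z\|^2-b\|\hat u-1\|^2+B(\|\zeta\|^2+\|\omega\|^2).\label{eq:hat}
\end{align}

\emph{Step 3: the plant.}
Using $u\nabla z=z(\nabla u-z\nabla s)$ and dropping the diffusion term,
\begin{align}
\frac d{dt}\|u-1\|^2&\le-2\int\alpha z(\nabla u-z\nabla s)\cdot\nabla u
\le-\int\alpha z|\nabla u|^2+\int\alpha z^3|\nabla s|^2\notag\\
&\le-a_0\|\nabla u\|^2+a_1Z^3\|\nabla s\|^2.\label{eq:plant}
\end{align}

\emph{Step 4: the sum.}
Choose
\[
\gamma^2=\frac b{16B}\le\frac1{32},\qquad\theta_1=\frac\gamma{4Z^2B},\qquad\theta_2=\frac\beta{a_1Z^3}.
\]
Combining \eqref{eq:G}--\eqref{eq:plant} and using $\nu\le\sigma$, we obtain
\[
\dot V\le-\beta\sigma\|\nabla s\|^2-\frac\gamma{4Z^2}\|\zeta\|^2-\frac{\theta_1b}2\|\hat u-1\|^2
-\theta_1a_0\|\nabla z\|^2-\theta_2a_0\nu\|\nabla u\|^2+C\|\omega\|^2.
\]
Since $V\le C(\|\zeta\|^2+\|\hat u-1\|^2)$, this is \eqref{eq:diss}.
\end{proof}

\begin{theorem}[Interconnected stability]\label{thm:main}
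Consider \eqref{eq:fp}--\eqref{eq:gain} with any $\ell>0$ and $0\le h\le h_0\sqrt\nu$.
\begin{itemize}
\item[(i)] Every solution satisfies, for all $t\ge0$,
\begin{equation}\label{eq:iss}
\|\Phi(t)\|_{L^2}^2+\|\epsilon(t)\|_{L^2}^2+\nu[\epsilon_g]_t^2
\le Ce^{-\rho\ell t}\big(\|\Phi(0)\|_{L^2}^2+\|\epsilon(0)\|_{L^2}^2\big)+C[w]_t^2.
\end{equation}
\item[(ii)] If the gain is normalized and $p_0$ is bounded, there is exactly one global solution, and $|v-v_*|\le C\ell$.
\item[(iii)] If the gain is normalized and $p_0\in H^1$, every solution also satisfies, for all $t\ge0$,
\begin{equation}\label{eq:grad}
\nu^2\|\epsilon_g(t)\|_{L^2}^2\le Ce^{-\rho\ell t}\big(\|\Phi(0)\|_{H^1}^2+\|\epsilon(0)\|_{H^1}^2\big)+C[w]_t^2.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Projection onto $\mathcal D$ is nonexpansive and fixes $u$.
By \eqref{eq:cells},
\begin{equation}\label{eq:omega}
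\|\omega\|^2\le\|\Pi u-u+w/p_*\|^2\le Ch^2\|\nabla u\|^2+C\|w\|_{L^2}^2\le Ch_0^2H+C\|w\|_{L^2}^2.
\end{equation}
For small $h_0$ and $\rho$, Lemma \ref{lem:V} therefore gives
\begin{equation}\label{eq:closed}
\dot V\le-\rho V-cH+C\|w\|_{L^2}^2.
\end{equation}
Now $V$ is comparable to $\|\Phi\|_{L^2}^2+\|\epsilon\|_{L^2}^2$.
Moreover $\nu\|\epsilon_g\|_{L^2}^2\le CH$, because $\epsilon_g=\nabla(p_*(\hat u-u))$.
Multiplying \eqref{eq:closed} by $e^{\rho t}$ and integrating proves \eqref{eq:iss}.

(ii) Let $(\mathcal T\eta)(t)$ be the projection onto $\mathcal D$ of $\Pi U_\eta(t,0)u(0)+w(t)/p_*$.
Solutions on $[0,T]$ correspond to fixed points of $\mathcal T$ in the complete metric space $L^2(0,T;\mathcal D)$.
By \eqref{eq:lip},
\begin{equation}\label{eq:volterra}
\|(\mathcal T\eta_1-\mathcal T\eta_2)(t)\|^2\le M\int_0^t\|\eta_1-\eta_2\|^2dt'
\end{equation}
with $M=C_T\|u(0)\|_\infty^2$.
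Hence a power of $\mathcal T$ is a contraction, for every $T$.
Finally, $|v-v_*|=\alpha|\nabla z|\le C$ by Lemma \ref{lem:bound}, which is $C\ell$ in the original time scale.

(iii) Put $R=\|\nabla s\|^2+\|\nabla z\|^2$.
We have $|\nabla z|\le C$, $\|j\|^2\le C(V+\|\omega\|^2)$ and $\|sj\|\le Z\|s-s_*\|+\|j\|$.
The source in \eqref{eq:s} thus satisfies
\[
\|g\|^2\le C(1+\sigma)^2\|\nabla s\|^2+C(V+\|\omega\|^2).
\]
Both $s$ and $z$ solve heat equations with $H^1$ initial data and sources in $L^2_{\rm loc}(L^2)$.
Expanding in eigenfunctions of $L$ shows that $R$ is absolutely continuous and that
\[
\dot R\le\frac{\|g\|^2}{2\sigma}+\frac{\|j\|^2}{2a_0}.
\]
Since $1+\sigma\le2\sigma/\nu$ and $\nu^2\le\sigma$, it follows that $\nu^2\dot R\le C(H+\|\omega\|^2)$ and $\nu^2R\le H$.
Let $V_1=V+\theta_3\nu^2R$ with a small constant $\theta_3>0$.
By \eqref{eq:omega} and \eqref{eq:closed},
\[
\dot V_1\le-\rho V_1+C\|w\|_{L^2}^2.
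\]
The identity $\nabla u=z\nabla s+s_*\nabla z+(s-s_*)\nabla z$ and the bound on $\nabla z$ show that $V+R$ is comparable to $\|\Phi\|_{H^1}^2+\|\epsilon\|_{H^1}^2$.
Since $c\nu^2(V+R)\le V_1\le C(V+R)$, integration gives \eqref{eq:grad}.
\end{proof}

With $h=0$, $\hat p_0=p_*$ and the normalized gain, we have $\nabla\Phi(0)=-\epsilon_g(0)$.
Then \eqref{eq:iss} and \eqref{eq:grad} give ISS of the same three errors as in \cite{zheng}, in the same norms, with respect to $\|w\|_{L^2}$ alone.
Multiplying $\ell$ and $\alpha$ by a common factor multiplies the rate by that factor and leaves $C$ unchanged.

\begin{remark}
The Riccati assumptions of \cite{zheng} cannot simply be verified.
Let $v$ be bounded, and let $\mathcal U(t)$ be the solution operator of \eqref{eq:fp}.
The equation $\dot{\mathcal P}=\mathcal A\mathcal P+\mathcal P\mathcal A^*-\mathcal P\mathcal R^{-1}\mathcal P$, with $\mathcal R^{-1}\ge0$, gives $\mathcal P(t)\le\mathcal U(t)\mathcal P(0)\mathcal U(t)^*$.
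The right side is compact for $t>0$.
The assumed bound $\mathcal P(t)\ge c\mathcal I$ therefore fails on $L^2(\Omega)$.
This is our reason for changing the filter.
We claim no minimum-variance property for \eqref{eq:filter}, and we analyze it only together with \eqref{eq:v}.
\end{remark}

\subsection{Finite swarms}
For a finite swarm, the measurement error is produced by the loop itself and must be estimated along with the state.
Let $\mu_t=\frac1N\sum_i\delta_{X_t^i}$.
The filter receives only the fractions $\mu_t(Q)$, and uses them with a delay $1/\ell$.
For $t\ge1/\ell$, let $y(t)$ be the solution of \eqref{eq:fp} at time $t$, under the applied field $v$, started at time $t-1/\ell$ from the histogram $p_*\Pi\mu_{t-1/\ell}$.
For $t<1/\ell$, let $y=p_*$.
We measure performance by
\[
\chi^2(t)=\sum_Q\frac{(\mu_t(Q)-\pi(Q))^2}{\pi(Q)}=\|\Pi\mu_t-1\|^2.
\]
For $N$ independent samples from $p_*$, its mean is exactly $(m-1)/N$.

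\begin{theorem}[Finite swarms]\label{thm:finite}
Consider \eqref{eq:sde}, \eqref{eq:v} and \eqref{eq:filter} with this $y$, the normalized gain and $0<h\le h_0\sqrt\nu$.
For every $N\ge1$ and all initial positions in $\bar\Omega$, there is a weak solution, unique in law, and $|v-v_*|\le C\ell$.
For all $t\ge0$ and all measurable $f$ with $|f|\le1$,
\begin{equation}\label{eq:finite}
\E\Big[\chi^2(t)+\|\hat p(t)-p_*\|_{L^2}^2+\Big|\int f\,d(\mu_t-\pi)\Big|^2\Big]\le Cm\Big(e^{-\rho\ell t}+\frac1N\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: construction.}
After scaling, $\eta(t)=1$ for $t<1$, and
\[
\eta(t)=U_\eta(t,t-1)\Pi\mu_{t-1}\qquad(t\ge1).
\]
Fix any continuous paths of the robots.
Since $\|\Pi\mu_t\|_\infty\le Cm$, the right side satisfies \eqref{eq:volterra} for some $M$, by \eqref{eq:lip}.
Picard iteration gives a unique $\eta$.
It also shows that $\eta$, $z$ and $v$ on $[0,r+1]$ are measurable functions of the paths on $[0,r]$.
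By Lemma \ref{lem:bound}, $|v-v_*|\le C$.
Girsanov's theorem, applied to $N$ independent reflected Brownian motions, gives weak existence and uniqueness in law.

Let $(\mathcal F_r)$ be the filtration of the robots.
Given $\mathcal F_r$, the field on $[r,r+1]$ is fixed, and the Girsanov density over this interval is a product over the robots.
Hence the robots are conditionally independent Markov diffusions on $[r,r+1]$.
Their laws are absolutely continuous after time $r$, and their densities relative to $\pi$ evolve by $U$.
Thus $U$ and the second bound in \eqref{eq:U} extend to initial probability measures $\mu$:
\begin{equation}\label{eq:meas}
\|U(t,r)\mu\|^2\le C\nu^{-n/2}\le Cm\qquad(\tfrac12\le t-r\le1).
\end{equation}

\emph{Step 2: a conditional density.}
Put $t_k=k/2$.
For $k\ge0$, define
\[
u(t)=U(t,t_k)\mu_{t_k}\qquad(t_{k+1}\le t<t_{k+2}).
\]
Then $u(t)\pi=\E[\mu_t\mid\mathcal F_{t_k}]$.
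The function $u$ takes values in $\mathcal D$, satisfies $\|u\|^2\le Cm$, and solves \eqref{eq:u} between grid times.
By conditional independence,
\begin{equation}\label{eq:var}
\E\|\Pi\mu_t-\Pi u(t)\|^2\le\sum_Q\frac{\E\mu_t(Q)}{N\pi(Q)}\le\frac{Cm}N,\qquad
\E\Big|\int f\,d\mu_t-\int fu(t)\Big|^2\le\frac1N.
\end{equation}
The jump of $u$ at $t_{k+2}$ is
\[
J_k=\frac1N\sum_{i=1}^N\big(\xi_i-\E[\xi_i\mid\mathcal F_{t_k}]\big),\qquad
\xi_i=U(t_{k+2},t_{k+1})\delta_{X^i_{t_{k+1}}}.
\]
The operator $U(t_{k+2},t_{k+1})$ is $\mathcal F_{t_k}$-measurable, because $t_{k+2}=t_k+1$.
So the $\xi_i$ are conditionally independent, and \eqref{eq:meas} gives
\[
\E[J_k\mid\mathcal F_{t_k}]=0,\qquad \E\|J_k\|^2\le Cm/N.
\]
Define $V$ by \eqref{eq:V} with this $u$.
It is quadratic in $u$, and both $z(t_{k+2})$ and $u(t_{k+2}-)$ are $\mathcal F_{t_k}$-measurable.
The term linear in $J_k$ therefore has mean zero, and
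\begin{equation}\label{eq:jump}
\E[V(t_{k+2})-V(t_{k+2}-)]\le C\,\E\|J_k\|^2\le Cm/N.
\end{equation}

\emph{Step 3: the measurement error.}
Let $\omega=\eta-u$.
By \eqref{eq:meas}, $V+\|\omega\|^2\le Cm$ for all $t\ge\frac12$.
For $t\ge\frac32$,
\[
\omega(t)=U(t,t-1)\big[\Pi\mu_{t-1}-u(t-1)\big]-\sum_{t-1<t_{k+2}\le t}U(t,t_{k+2})J_k,
\]
and the sum has two terms.
From \eqref{eq:cells}, \eqref{eq:U} and \eqref{eq:var} we obtain
\begin{equation}\label{eq:noise}
\E\|\omega(t)\|^2\le Ch^2\,\E\|\nabla u(t-1)\|^2+Cm/N.
\end{equation}

\emph{Step 4: closing the loop.}
Lemma \ref{lem:V} applies pathwise between grid times.
With the bound $V+\|\omega\|^2\le Cm$, it shows that
$I(t)=\int_{1/2}^te^{\rho r}\,\E\|\nabla u(r)\|^2dr$ is finite.
Multiply \eqref{eq:diss} by $e^{\rho t}$, integrate from $\frac12$, and use \eqref{eq:jump} and \eqref{eq:noise}.
For small $\rho$ this gives
\[
e^{\rho t}\,\E V(t)+c\nu I(t)\le Cm+Ch^2I(t)+Ce^{\rho t}m/N.
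\]
For small $h_0$, the term $Ch^2I(t)$ is absorbed on the left.
Hence $\E V(t)\le Cm(e^{-\rho t}+1/N)$.
Together with \eqref{eq:var}, this proves \eqref{eq:finite} for $t\ge\frac12$.
For $t<\frac12$, the left side of \eqref{eq:finite} is at most $Cm$.
\end{proof}

After the time $(\rho\ell)^{-1}\log N$, the mean of $\chi^2$ stays below $Cm/N$.
The coarsest admissible partition has $m$ of order $\nu^{-n/2}$, and the bound is informative when $N$ is much larger than $m$.

\subsection{Optimality of the gradient gain and of the number of cells}
Consider any causal scheme that maps the measurement \eqref{eq:y} to a field $v$ and a gradient estimate $\hat q$, and put $\epsilon_g=\hat q-\nabla p$.
Call it \emph{idle at the target} if it returns $v=v_*$ and $\hat q=\nabla p_*$ as long as $y$ equals the noise-free measurement of $p_*$.
Our scheme has this property when $\hat p_0=p_*$.
The condition excludes schemes that keep stirring a swarm which appears to be on target.

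\begin{theorem}\label{thm:lower}
Let $\sigma$ be constant, let $\rho,\ell>0$ be arbitrary, and consider a scheme that is idle at the target.
\begin{itemize}
\item[(i)] Let $y=p+w$.
Suppose that $[\epsilon_g]_t^2\le A(p_0)e^{-\rho\ell t}+\Gamma^2[w]_t^2$ for all bounded $p_0$, all $w$ and all $t$, with $A(p_0)<\infty$.
Then $\Gamma^2\ge c\rho\ell/\sigma-C$.
\item[(ii)] Let $\Pi$ in \eqref{eq:y} be any orthogonal projection in $L^2(\pi)$ of rank $m$.
Suppose that
\[
\|\Phi(t)\|_{L^2}^2\le A\Big(e^{-\rho\ell t}\|\Phi(0)\|_{L^2}^2+\sup_{r\le t}\|w(r)\|_{L^2}^2\Big)
\]
for all bounded $p_0$, all $w$ and all $t$.
Then $m+1\ge c_A(\rho\ell/\sigma)^{n/2}$.
\end{itemize}
Here $c,C$ depend only on $\Omega$ and $p_*$, and $c_A>0$ depends also on $A$.
\end{theorem}

\begin{proof}
Let $\varphi\ne0$ have $\int\varphi=0$ and $\|\varphi\|_\infty\le1$.
Choose $p_0=p_*(1+\varphi)$ and $w=-p_*\Pi e^{\sigma tL}\varphi$.
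Along $p=p_*(1+e^{\sigma tL}\varphi)$ the measurement equals that of $p_*$.
The scheme therefore stays idle, and $p$ is a closed-loop trajectory.

(i) We may assume $\lambda_1<\rho\ell/(2\sigma)$, since otherwise the claim holds for large $C$.
Let $\lambda_k$ be the largest eigenvalue strictly below $\rho\ell/(2\sigma)$.
By Lemma \ref{lem:std}(d), $\lambda_k\ge c\rho\ell/\sigma$.
Take $\varphi$ proportional to $\varphi_k$.
Then $w=-e^{-\sigma\lambda_kt}p_*\varphi$ and $\epsilon_g=\nabla w$, so $[\epsilon_g]_t^2\ge(c\lambda_k-C)[w]_t^2$.
Since $2\sigma\lambda_k<\rho\ell$, we have $e^{\rho\ell t}[w]_t^2\to\infty$.
Letting $t\to\infty$ gives $\Gamma^2\ge c\lambda_k-C$.

(ii) Take $\varphi\in\operatorname{span}\{\varphi_1,\dots,\varphi_{m+1}\}$ with $\Pi\varphi=0$.
Fix $T>0$ and put $\tau=\sigma\lambda_{m+1}T$.
For $t\le T$ we have $\|e^{\sigma tL}\varphi-\varphi\|\le\tau\|\varphi\|$.
Hence $\|w(t)/p_*\|\le\tau\|\varphi\|$ and $\|\Phi(T)/p_*\|\ge(1-\tau)\|\varphi\|$.
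The assumed bound gives
\[
(1-\tau)_+^2\le CA(e^{-\rho\ell T}+\tau^2).
\]
Choose $T=C_A/(\rho\ell)$ so that $CAe^{-\rho\ell T}\le\frac14$.
Then $\tau\ge c_A$, and so $\lambda_{m+1}\ge c_A\rho\ell/\sigma$.
Lemma \ref{lem:std}(d) completes the proof.
\end{proof}

Thus, as $\sigma/\ell\to0$, the factor $\nu$ in \eqref{eq:iss} has the best possible order within this class.
Likewise, of order $\nu^{-n/2}$ measurements are necessary and sufficient for ISS with constants independent of $\sigma$.

\section{Conclusion}\label{sec:end}
A single shifted and saturated filter stabilizes the density feedback loop of \cite{zheng} at any prescribed rate, without a gradient measurement or assumptions on Riccati equations.
For the normalized gain, the loop is well posed for bounded initial densities, and the guarantee extends to finite swarms observed through delayed counts in small cells.
Two questions are not settled here: existence of solutions for the other gains in \eqref{eq:gain}, and whether the pointwise gradient gain $\nu^{-1}$ in \eqref{eq:grad} can be lowered to the averaged gain $\nu^{-1/2}$.
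Interaction forces, and a separate filter on each robot, are also left for future work.

\begin{thebibliography}{99}
\bibitem{eren} U. Eren and B. A\c{c}\i kme\c{s}e, ``Velocity field generation for density control of swarms using heat equation and smoothing kernels,'' \emph{IFAC-PapersOnLine}, vol. 50, no. 1, 2017.
\bibitem{zhengT} T. Zheng, Q. Han, and H. Lin, ``Transporting robotic swarms via mean-field feedback control,'' arXiv:2006.11462.
\bibitem{emerick} M. Emerick, S. P. Chhatoi, and B. Bamieh, ``On distributed control of continuum swarms: Local controllers as differential operators,'' arXiv:2604.25187.
\bibitem{zheng} T. Zheng, Q. Han, and H. Lin, ``Feedback interconnected mean-field density estimation and control,'' arXiv:2106.00899.
\bibitem{zhengD} T. Zheng, Q. Han, and H. Lin, ``Distributed mean-field density estimation for large-scale systems,'' arXiv:2106.05318.
\bibitem{pascual} G. Pascual and S. Mart\'inez, ``Input-to-state stability of gradient flows in distributional space,'' arXiv:2603.28910.
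\bibitem{lei} C. Lei, J. Dai, and D. Shi, ``Multi-target tracking via mean field feedback control,'' arXiv:2611.12230.
\bibitem{kalise} D. Kalise, L. M. Moschen, and G. A. Pavliotis, ``Mean-field feedback control on $N$-agent swarms: Long-time local stabilization guarantees,'' arXiv:2612.45336.
\bibitem{aot} A. Azouani, E. Olson, and E. S. Titi, ``Continuous data assimilation using general interpolant observables,'' \emph{J. Nonlinear Sci.}, vol. 24, 2014.
\bibitem{stubborn} A. Alessandri and L. Zaccarian, ``Stubborn state observers for linear time-invariant systems,'' \emph{Automatica}, vol. 88, 2018.
\bibitem{krstic} M. Krstic, \emph{Delay Compensation for Nonlinear, Adaptive, and PDE Systems}. Birkh\"auser, 2009.
\bibitem{mmp} P. Michel, S. Mischler, and B. Perthame, ``General relative entropy inequality: An illustration on growth models,'' \emph{J. Math. Pures Appl.}, vol. 84, 2005.
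\bibitem{winkler} M. Winkler, ``Global solutions in a fully parabolic chemotaxis system with singular sensitivity,'' \emph{Math. Methods Appl. Sci.}, vol. 34, 2011.
\bibitem{jiang} J. Jiang, ``On a repulsion Keller--Segel system with a logarithmic sensitivity,'' arXiv:2007.02546.
\bibitem{beb} M. Bebendorf, ``A note on the Poincar\'e inequality for convex domains,'' \emph{Z. Anal. Anwend.}, vol. 22, 2003.
\bibitem{davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.
\bibitem{ags} L. Ambrosio, N. Gigli, and G. Savar\'e, ``Metric measure spaces with Riemannian Ricci curvature bounded from below,'' \emph{Duke Math. J.}, vol. 163, 2014.
\bibitem{weyl} Yu. Netrusov and Yu. Safarov, ``Weyl asymptotic formula for the Laplacian on domains with rough boundaries,'' \emph{Comm. Math. Phys.}, vol. 253, 2005.
\bibitem{dm} S. Dashkovskiy and A. Mironchenko, ``Input-to-state stability of infinite-dimensional control systems,'' \emph{Math. Control Signals Systems}, vol. 25, 2013.
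\bibitem{tanaka} H. Tanaka, ``Stochastic differential equations with reflecting boundary condition in convex regions,'' \emph{Hiroshima Math. J.}, vol. 9, 1979.
\end{thebibliography}
\end{document}
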